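\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{A short proof of the dependence properties of discrete-time maximum processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $M_n$ be the largest of the first $n$ terms of a random sequence with continuous marginals. Baz and Pellerey computed the copula of $(M_n,M_{n+k})$ and, through separate arguments for independent, Archimedean and exchangeable sequences, obtained concordance inequalities and limits for it. We give a shorter, unified proof of these results. For an Archimedean sequence, and in particular for an independent one, the value of the copula at a point depends on $n$ and $k$ only through the share of the last $k$ terms in a sum of $n+k$ nonnegative numbers. The inequalities and limits are read from this share. The bound for exchangeable sequences comes from a similar sum. The argument needs fewer assumptions: the decrease of dependence in $k$ holds for Archimedean sequences with arbitrary continuous marginals, and exchangeability can be weakened to strict stationarity.
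\end{abstract}

\section{Introduction}

Given a sequence $(X_n,n\in\mathbb{N})$ of random variables with continuous distribution functions, its maximum process is
\begin{equation*}
M_n=\max(X_1,\dots,X_n).
\end{equation*}
The variables $M_n$ and $M_{n+k}$ have $n$ observations in common. It is therefore plausible that their copula $C_{n,n+k}$ is large when the $k$ new observations count for little, and small when they dominate. Baz and Pellerey~\cite{BP} made this precise. Their main result is divided among several propositions, which we collect as follows.

\begin{itemize}
\item[(A)] \emph{Formulas.} The copula $C_{n,n+k}$ has an explicit expression, with special forms for independent, identically distributed, and identically distributed Archimedean sequences \cite[Propositions 3.1, 3.2, 3.4, Corollary 3.1 and equation (1)]{BP}.

\item[(B)] \emph{Monotonicity.} It decreases in $k$ for independent sequences. For identically distributed Archimedean sequences, it decreases in $k$ and increases in $n$ \cite[Propositions 3.3, 3.5 and Corollary 3.2]{BP}.

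\item[(C)] \emph{Comparison.} For identically distributed Archimedean sequences, it increases when the generator $\phi$ is replaced by a generator $\widehat\phi$ such that $\widehat\phi\circ\phi^{-1}$ is convex \cite[Corollary 3.3]{BP}.

\item[(D)] \emph{Limit in $k$.} As $k\to\infty$, it tends to the copula of $(X_1,X_2)$ if the sequence is independent and stochastically increasing, or identically distributed and Archimedean \cite[Propositions 3.7 and 3.10]{BP}.

\item[(E)] \emph{Limit in $n$.} As $n\to\infty$, it tends uniformly to $\min(u,v)$ if the sequence is independent and converges in distribution to a continuous law, or if it is exchangeable. In the exchangeable case the error is at most $k/(n+k)$ \cite[Propositions 3.8--3.10]{BP}.
\end{itemize}
The statement of \cite[Proposition 3.5]{BP} also mentions independence, but its proof and its applications do not use it. In (B) we adopt the stronger reading.

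The formulas in (A) are related to the literature on shock models, with $M_n$ in the role of the common shock. Li and Pellerey~\cite{LP} treated independent shocks with general distributions, and Mulinacci~\cite{Mul} allowed an Archimedean copula between them. After exchanging maxima and minima, the formula in our Proposition~\ref{prop:share} is the boundary case of her copula in which one individual shock is absent. She assumes strictly monotone marginals. Vidmar and Omladi\v{c}~\cite[Remark 4]{VO} gave the copula of the maxima of arbitrary subvectors, under a condition on the intervals where the distribution functions are constant. We do not claim these copulas as new, and we derive what we need directly.

There is also a link with record theory. In the $F^\alpha$-scheme, where the $X_i$ are independent with distribution functions $F^{\alpha_i}$, record probabilities are ratios of the form $\alpha_n/(\alpha_1+\dots+\alpha_n)$; see~\cite{DN}. The share used below is a ratio of this kind, with weights that may depend on the level at which the maximum is observed.

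The purpose of this paper is to prove (A)--(E) more simply. The proofs in~\cite{BP}, the only ones we know, are elementary, but each class of sequences has its own. The independent and Archimedean formulas are derived separately, the second by inverting diagonal sections, and monotonicity is checked for each. The limits then take four further arguments: an estimate of a product, a passage to the limit in a piecewise formula, and two bounds on $P(M_{n+k}>M_n)$, one of which breaks ties at random.

We treat independence as the Archimedean case $\phi=-\log$ and let the marginals be arbitrary. If $b$ is the $v$-quantile of $M_{n+k}$, the numbers $\phi(P(X_i\le b))$, $i\le n+k$, add up to $\phi(v)$, and $C_{n,n+k}(u,v)$ is a decreasing function of the share $r$ of the last $k$ of them. Equal terms give $r=k/(n+k)$, and increasing terms give $r\ge k/(n+k)$. The two limits correspond to $r\to1$ and $r\to0$. For stationary sequences, the probabilities of first exceeding $b$ at time $i$ are decreasing, so the share of the last $k$ of them is at most $k/(n+k)$. No diagonal section enters the proofs of (B)--(E), and $P(M_{n+k}>M_n)$ is never estimated. No result of~\cite{BP} is used.

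All marginal distribution functions are assumed continuous from now on. The words increasing and decreasing are meant in the weak sense, and $n,k\ge1$.

\section{Preliminaries}

We write $F_i$ and $G_i$ for the distribution functions of $X_i$ and $M_i$. Each $G_i$ is continuous, because an atom of $M_i$ would be an atom of one of $X_1,\dots,X_i$. Hence $G_i^{-1}(w)=\inf\{x:G_i(x)\ge w\}$ satisfies $G_i(G_i^{-1}(w))=w$ for $w\in(0,1)$. Given $n,k$ and $u,v\in(0,1)$, we always put
\begin{equation*}
m=n+k,\qquad a=G_n^{-1}(u),\qquad b=G_m^{-1}(v).
\end{equation*}
By Sklar's theorem~\cite{Nel}, the pair $(M_n,M_m)$ has a unique copula, and
\begin{equation}\label{eq:sklar}
C_{n,n+k}(u,v)=P(M_n\le a,\ M_m\le b).
\end{equation}
All copulas agree on the boundary of $[0,1]^2$, so it suffices to work in the open square. They are also $1$-Lipschitz in each argument, so pointwise convergence of copulas is uniform.

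\begin{definition}
For bivariate random vectors with continuous marginals, $\mathbf{X}\preceq_c\mathbf{Y}$ (concordance order) means that the copula of $\mathbf{X}$ is pointwise at most that of $\mathbf{Y}$. The sequence $(X_n,n\in\mathbb{N})$ is stochastically increasing if $F_1\ge F_2\ge\cdots$ pointwise.
\end{definition}

\begin{definition}
A generator is a continuous decreasing bijection $\phi:[0,1]\to[0,\infty]$. The sequence $(X_n,n\in\mathbb{N})$ is Archimedean with generator $\phi$ if, for all $j\in\mathbb{N}$ and $x_1,\dots,x_j\in\mathbb{R}$,
\begin{equation}\label{eq:arch}
\phi\bigl(P(X_1\le x_1,\dots,X_j\le x_j)\bigr)=\sum_{i=1}^{j}\phi(F_i(x_i)).
\end{equation}
\end{definition}

The marginals need not coincide. In particular, every independent sequence is Archimedean with $\phi=-\log$. The generators of~\cite{BP}, whose pseudo-inverses are completely monotonic, are included: by Bernstein's theorem such a pseudo-inverse is the Laplace transform of a probability measure, so it never vanishes and $\phi(0)=\infty$.

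For a generator $\phi$ and $u,v\in(0,1)$, let
\begin{equation*}
D_r(u,v)=\min\left\{v,\ \phi^{-1}\bigl(\phi(u)+r\phi(v)\bigr)\right\},\qquad r\in[0,1].
\end{equation*}
This quantity is \emph{continuous and decreasing in $r$}, since $\phi^{-1}$ is continuous and decreasing. Its extreme values are
\begin{equation*}
D_0(u,v)=\min(u,v),\qquad D_1(u,v)=\phi^{-1}\bigl(\phi(u)+\phi(v)\bigr).
\end{equation*}
Under \eqref{eq:arch}, $D_1$ is the copula of $(X_1,X_2)$.

\section{The maximum process}

The general formula only expresses that an increasing function commutes with the minimum.

\begin{proposition}\label{prop:general}
For any sequence with continuous marginals,
\begin{equation*}
C_{n,n+k}(u,v)=\min\{v,Q(u,v)\},\qquad\text{where}\quad Q(u,v)=P(M_n\le a,\ X_{n+1}\le b,\dots,X_m\le b).
\end{equation*}
\end{proposition}

\begin{proof}
The function $g(x)=P(M_n\le x,\ X_{n+1}\le b,\dots,X_m\le b)$ is increasing, with $g(a)=Q(u,v)$ and $g(b)=v$. By \eqref{eq:sklar}, $C_{n,n+k}(u,v)=g(\min\{a,b\})=\min\{g(a),g(b)\}$.
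\end{proof}

Writing $Q(u,v)=u\,P(\max(X_{n+1},\dots,X_m)\le b\mid M_n\le a)$ gives \cite[Proposition 3.1]{BP}. It also follows that two sequences with pointwise ordered functions $Q$ have ordered copulas $C_{n,n+k}$.

\subsection{Maximum processes of independent and Archimedean sequences}

For an Archimedean sequence, put $t_i=\phi(F_i(b))\ge0$. By \eqref{eq:arch},
\begin{equation*}
t_1+\dots+t_m=\phi(v)\in(0,\infty),\qquad t_1+\dots+t_n=\phi(G_n(b)).
\end{equation*}
We define the \emph{share} of the last $k$ observations as
\begin{equation}\label{eq:share}
r=r_{n,k}(v)=\frac{t_{n+1}+\dots+t_m}{t_1+\dots+t_m}=1-\frac{\phi(G_n(b))}{\phi(v)}\in[0,1].
\end{equation}

\begin{proposition}\label{prop:share}
Let $(X_n,n\in\mathbb{N})$ be Archimedean with continuous, possibly different, marginals. Then
\begin{equation*}
C_{n,n+k}(u,v)=D_r(u,v),\qquad r=r_{n,k}(v).
\end{equation*}
Moreover, $(M_n,M_{n+k'})\preceq_c(M_n,M_{n+k})$ whenever $k\le k'$.
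\end{proposition}

\begin{proof}
By \eqref{eq:arch},
\begin{equation*}
\phi(Q(u,v))=\sum_{i=1}^{n}\phi(F_i(a))+\sum_{i=n+1}^{m}t_i=\phi(u)+r\phi(v),
\end{equation*}
so the formula is Proposition~\ref{prop:general}. Since $M_{n+k}$ increases with $k$, so does its quantile $b$, and hence so does $r$, by the last expression in \eqref{eq:share}. Thus $D_r(u,v)$ decreases with $k$.
\end{proof}

For independent variables, $\phi=-\log$ gives $D_r(u,v)=\min\{v,uv^r\}$, and \eqref{eq:share} reads $v^r=v/G_n(b)$. Therefore
\begin{equation*}
C_{n,n+k}(u,v)=\min\left\{v,\ \frac{uv}{G_n(G_{n+k}^{-1}(v))}\right\},
\end{equation*}
which is the formula of \cite[Proposition 3.2]{BP}.

\subsection{Sequences with a common marginal distribution}

When the marginals coincide, all the observations contribute equally to the sum.

\begin{proposition}\label{prop:equal}
Let $(X_n,n\in\mathbb{N})$ be Archimedean with a common continuous marginal. Then
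\begin{equation*}
C_{n,n+k}=D_{k/(n+k)}.
\end{equation*}
In particular, $(M_n,M_{n+k})$ decreases in $k$ and increases in $n$ in the concordance order.
\end{proposition}

\begin{proof}
The $t_i$ are equal, so $r=k/(n+k)$. This ratio increases in $k$ and decreases in $n$.
\end{proof}

This completes (B). Under independence the formula becomes the Marshall--Olkin copula $\min\{v,uv^{k/(n+k)}\}$.

We turn to (C). The idea of the next proof is that of \cite[Corollary 3.3]{BP}. It becomes shorter when expressed through the ratio of the generators, as in the criterion of Genest and MacKay~\cite{GM} for ordering Archimedean copulas (see also \cite[Section 4.4]{Nel}).

\begin{corollary}\label{cor:generators}
Consider two Archimedean sequences, each with a common continuous marginal, having generators $\phi,\widehat\phi$ and maximum processes $M_n,\widehat M_n$. Suppose that $\widehat\phi/\phi$ is decreasing on $(0,1)$, as is the case if $\widehat\phi\circ\phi^{-1}$ is convex. Then $(M_n,M_{n+k})\preceq_c(\widehat M_n,\widehat M_{n+k})$ for all $n,k$.
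\end{corollary}

\begin{proof}
If $h=\widehat\phi\circ\phi^{-1}$ is convex, then $h(s)/s$ increases because $h(0)=0$, so $\widehat\phi/\phi$ decreases.

Let $c,\widehat c\in(0,1)$ be the values of the two copulas at $(u,v)$, and put $r=k/(n+k)$ and $\lambda=\widehat\phi(c)/\phi(c)$. Since $c\le\min(u,v)$, we have $\widehat\phi\le\lambda\phi$ at both $u$ and $v$. Proposition~\ref{prop:equal} now gives
\begin{equation*}
\widehat\phi(\widehat c)=\max\{\widehat\phi(v),\,\widehat\phi(u)+r\widehat\phi(v)\}\le\lambda\max\{\phi(v),\,\phi(u)+r\phi(v)\}=\lambda\phi(c)=\widehat\phi(c).
\end{equation*}
Hence $\widehat c\ge c$.
\end{proof}

The remaining formula in (A) does not require an Archimedean structure. We include it for completeness, although nothing below depends on it.

\begin{corollary}\label{cor:diagonal}
Let the $X_i$ have a common continuous distribution function $F$, and let $K$ be the copula of $(X_1,\dots,X_m)$. For $i\le m$, let $\delta_i(s)=K(s,\dots,s,1,\dots,1)$, with $s$ repeated $i$ times, and $\delta_i^{-1}(w)=\inf\{s:\delta_i(s)\ge w\}$. Put $\alpha=\delta_n^{-1}(u)$ and $\beta=\delta_m^{-1}(v)$. Then
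\begin{equation*}
Q(u,v)=K(\underbrace{\alpha,\dots,\alpha}_{n},\underbrace{\beta,\dots,\beta}_{k}),
\end{equation*}
and $C_{n,n+k}(u,v)$ equals $v$ if $\alpha\ge\beta$ and $Q(u,v)$ otherwise.
\end{corollary}

\begin{proof}
From $G_i=\delta_i\circ F$ we get $G_i^{-1}=F^{-1}\circ\delta_i^{-1}$ on $(0,1)$. Thus $F(a)=\alpha$ and $F(b)=\beta$, which gives $Q$. Since $K$ is increasing and $K(\beta,\dots,\beta)=v$, the last assertion is Proposition~\ref{prop:general}.
\end{proof}

Together with the comment after Proposition~\ref{prop:general}, this also proves the criterion in \cite[Proposition 3.6]{BP}.

\subsection{Asymptotic results}

By Proposition~\ref{prop:share} and the continuity of $D_r$ in $r$, a limit for the share gives a limit for the copula.

\begin{proposition}\label{prop:limits}
Let $(X_n,n\in\mathbb{N})$ be Archimedean with continuous marginals.
\begin{itemize}
\item[(i)] If the sequence is stochastically increasing, then, for each $n$, $C_{n,n+k}$ converges uniformly to the copula of $(X_1,X_2)$ as $k\to\infty$.
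\item[(ii)] If $X_i$ converges in distribution to a variable with continuous distribution function $F$, then, for each $k$, $C_{n,n+k}(u,v)$ converges uniformly to $\min(u,v)$ as $n\to\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $v\in(0,1)$. In (i) we have $t_1\le\dots\le t_m$, so $k/(n+k)\le r\le1$ and $r\to1$.

In (ii), given $\varepsilon>0$, use the continuity of $F$ to choose $x$ with $\phi(F(x))=\varepsilon$. Then $\phi(F_i(x))\to\varepsilon$, so $\phi(G_m(x))=\sum_{i\le m}\phi(F_i(x))\to\infty$. For large $n$ we thus have $G_m(x)<v$, hence $x<b$, and
\begin{equation*}
r\phi(v)=\sum_{i=n+1}^{n+k}\phi(F_i(b))\le\sum_{i=n+1}^{n+k}\phi(F_i(x))\longrightarrow k\varepsilon .
\end{equation*}
As $\varepsilon$ is arbitrary, $r\to0$.
\end{proof}

Taking $\phi=-\log$ gives \cite[Propositions 3.7 and 3.8]{BP}, and taking equal marginals gives \cite[Proposition 3.10]{BP}. Only the exchangeable part of (E) remains. Every exchangeable sequence is strictly stationary, meaning that $(X_2,X_3,\dots)$ has the law of $(X_1,X_2,\dots)$, and this is all we need. We use the classical observation, associated with Kac's recurrence theorem~\cite{Kac}, that first entrance probabilities of a stationary sequence decrease with time.

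\begin{proposition}\label{prop:stationary}
Let $(X_n,n\in\mathbb{N})$ be strictly stationary with a continuous marginal. Then
\begin{equation*}
0\le\min(u,v)-C_{n,n+k}(u,v)\le\frac{k}{n+k}\,(1-v),\qquad u,v\in[0,1].
\end{equation*}
In particular, $C_{n,n+k_n}(u,v)\to\min(u,v)$ uniformly whenever $k_n/n\to0$.
\end{proposition}

\begin{proof}
The first inequality holds for every copula. For the second, let $u,v\in(0,1)$ and let $p_i$ be the probability that $X_i$ is the first term to exceed $b$. Dropping the condition on $X_1$ and shifting time,
\begin{equation*}
p_{i+1}\le P(X_2\le b,\dots,X_i\le b,\ X_{i+1}>b)=p_i .
\end{equation*}
Since $p_1+\dots+p_m=1-v$, the last $k$ of these terms add up to at most $(1-v)k/m$. Their sum is $P(M_n\le b<M_m)$. Using $G_n(b)\ge G_m(b)=v$ and splitting according to whether $M_m\le b$, we obtain
\begin{equation*}
\min(u,v)\le P(M_n\le\min\{a,b\})\le C_{n,n+k}(u,v)+P(M_n\le b<M_m).\qedhere
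\end{equation*}
\end{proof}

The last display is a variant of an inequality in~\cite{BP}, in which the larger event $\{M_n<M_m\}$ appears. Keeping the level $b$ fixed makes ties irrelevant and lets a shift replace the permutations. The proof of (A)--(E) is now complete.

As a by-product, the argument gives the best uniform bound for stationary sequences. The difference in Proposition~\ref{prop:stationary} is also at most $v$, and the maximum over $v$ of $\min\{v,(1-v)k/m\}$ is $k/(n+2k)$. This value is attained.

\begin{example}\label{ex:sharp}
Fix $n,k$ and let $q=k/(n+2k)$. With probability $q$, draw $X_1,\dots,X_m$ independently and uniformly from $(1,2)$. Otherwise, pick one of the $m$ indices uniformly at random, and draw that variable uniformly from $(2,3)$ and the others uniformly from $(0,1)$, all independently. The resulting vector is exchangeable, so its periodic extension $X_{i+m}=X_i$ is strictly stationary. We have $P(M_n\le1)=(1-q)k/m=q$ and $P(M_m\le2)=q$, and these two events are disjoint. Hence $C_{n,n+k}(q,q)=0$, and the difference at $(q,q)$ equals $q$.
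\end{example}

\section{Conclusion and open problems}

The formulas, concordance inequalities and limits of~\cite{BP} follow from examining the maximum process at one quantile of $M_{n+k}$ and measuring how much the last $k$ observations contribute there. For Archimedean sequences with continuous marginals, this share and the generator determine the copula, so the independent and identically distributed cases need no separate treatment. For strictly stationary sequences, the analogous share bounds the distance from $\min(u,v)$.

Two questions about general exchangeable sequences are not answered here. The first, already noted in~\cite{BP}, is the behavior of $C_{n,n+k}$ as $k\to\infty$, for which we have no substitute for the additivity in \eqref{eq:arch}. The second is the best uniform constant in Proposition~\ref{prop:stationary} within that class, since the infinite sequence in Example~\ref{ex:sharp} is not exchangeable.

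\end{document}
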